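# When Decision-Focused Training Is Necessary: A Local Normal Form for Tame Consistent Losses in Two-Stage Capacity Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital that divides operating-room (OR) time before demand is known must choose a loss for training its predictor. Squared loss can produce the wrong allocation even with unlimited data. We ask which losses, other than the decision loss itself, avoid this failure. We study two-stage linear programs with bounded decisions and bounded demand in the right-hand side. A training rule may predict any finite list of numbers and convert it into a decision by any map. Its loss must be continuous and tame (o-minimally definable), which covers formulas built from arithmetic, maxima, exponentials and logarithms. Suppose the rule is Fisher consistent on an open set of positive continuous demand densities. We prove that, around an open dense subset of these densities, the loss has a normal form on a manifold of predictions that contains a minimizer. It is the decision loss, positively reweighted along each independent trade-off, plus a term that does not involve the allocation. The result becomes global in the multi-period OR model with at least three specialties, one class each, distinct urgencies and no surgeon limits. There, a continuous tame loss on forecast-induced allocations that is consistent for all such densities equals the decision loss, up to a positive factor and an added function of demand.

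# Chapter 1. Introduction

OR time is committed to specialties before their workloads are known, so the allocation rests on a prediction. A recent thesis [1] compares two ways of training that prediction. In a two-class model, it shows that squared loss leaves a regret that more data cannot remove, while decision-focused learning (DFL) can recover the optimal single-period allocation. On hospital data, DFL removes 46.1% of the regret of squared loss.

This comparison rules out one competitor. It does not show that training must pass through the allocation problem. The hospital could fit quantiles, fit a parametric distribution, predict extra statistics, or design a convex surrogate. When uncertainty enters only the objective of a linear program, alternatives to the decision loss do succeed [2, 3, 4].

## 1.1 Setting and Research Problem

We fix the allocation problem and let the rest of the pipeline vary: what is predicted, how it is scored, and how it is turned into an allocation. A pipeline is *consistent* if minimizing its expected loss yields an optimal allocation. Our problem is to describe the consistent pipelines. We treat exact consistency at the population level, and make no finite-sample claims.

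## 1.2 Contributions

First, we prove a local normal form for continuous tame losses on predictions of any finite dimension (Theorem 4.1). If the loss is consistent on an open set of densities, then generically the relevant predictions split into an allocation $y$ and a remainder $z$. When the allocation has at least two free coordinates, all linked in one trade-off, the form is
$$\ell=c(z)\,\ell_{\rm DF}(y,d)+A(z,d),\qquad c(z)>0,$$
where $\ell_{\rm DF}$ is the decision loss and $d$ is demand. Extra outputs can therefore only reweight the decision loss and add a side task.

Second, we read the trade-offs of the OR model from a graph built from the block calendar (Proposition 5.1). For three or more specialties with one class each, distinct urgencies and no surgeon limits, we find all continuous tame consistent losses on allocations (Theorem 5.1). On forecast-induced allocations there is essentially one. The single-period two-class model of [1] is an exception.

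Third, we rule out two natural substitutes for DFL. Differentiable tame losses fail on a dense set of densities wherever the optimal allocation responds to demand (Corollary 4.1). In the one-class model with at least two periods, no convex loss on a compact convex set, linked continuously to forecast-induced allocations, is consistent (Proposition 5.2).

# Chapter 2. Related Work

The question comes from data-driven optimization, and the closest methods come from forecast evaluation.

## 2.1 Losses for data-driven optimization

With uncertain objective coefficients, the conditional mean determines the decision. Elmachtoub and Grigas [2] and Ho-Nguyen and Kılınç-Karzan [3] give conditions for consistency of surrogates in that setting. Wan and Liu [4] construct a loss that needs no solver, as do Garg and Li [5] for allocation problems determined by conditional means.

Uncertain right-hand sides behave differently, as Liu [6] explains. Homem-de-Mello et al. [7], Er and Liu [8] and Schutte et al. [9] study when some point forecast induces the optimal decision. Estes and Richard [10] and Forner et al. [11] propose particular training losses. We ask which losses can be consistent at all.

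## 2.2 Consistent scoring functions

The consistent losses for a mean or a quantile form infinite-dimensional families [12]. The standard tool is Osband's principle, which relates the gradient of a loss to the first-order condition of its target. Fissler and Ziegel [13] developed its multivariate form and characterized the losses for a quantile paired with expected shortfall. Frongillo and Kash [14] showed that losses of the type $c(z)L+A$ elicit a decision together with its Bayes risk. Gneiting [15] proved a uniqueness result for the mode of a categorical variable. The allocation score of Gerding et al. [16] is a single-period decision loss.

The characterizations above fix the entire vector being reported. When the report is left free, the results we know for continuous targets mainly bound its dimension [14, 17, 18]; Jia [18] uses o-minimality for this purpose. Theorem 4.1 leaves the report and the link unspecified and recovers the loss itself. It is thus a local converse to the construction in [13, 14], and to our knowledge it is new. Step 3 of its proof adapts Osband's principle. Step 5 is related in spirit to the indecomposability of polytopes [19].

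# Chapter 3. The Model

## 3.1 The allocation problem

In the model of [1], specialty $s$ receives $Y_s^t\ge0$ blocks of $m$ minutes in period $t\le T$, with $\sum_sY_s^t\le B^t$. Surgeon $k\in\mathcal K_s$ has availability $a_k^t$ and class-$c$ demand $d_{k,c}$. Class $c$ has reward $r_c\ge0$ and waiting penalty $\beta_c>0$. The value of an allocation is
$$P(Y,d)=\max_{X\ge0}\ \sum_{t,k,c}\Big(r_cX_{k,c}^t-\beta_c\Big(d_{k,c}-\sum_{\tau\le t}X_{k,c}^\tau\Big)\Big)\tag{3.1}$$
subject to $\sum_cX_{k,c}^t\le a_k^t$, $\ \sum_{k\in\mathcal K_s}\sum_cX_{k,c}^t\le mY_s^t$ and $\sum_tX_{k,c}^t\le d_{k,c}$.

Chapter 4 uses only the following properties of the cost $L=-P$.

**Assumption 3.1 (Decision problem).** Demand lies in $\mathcal D=[0,\bar d]^p$. The decision set $\mathcal Y$ is a finite union of polytopes. On $\mathcal Y\times\mathcal D$, the cost $L$ is a maximum of finitely many affine functions of $(Y,d)$.

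By duality, this form of $L$ holds for every two-stage linear program with finite recourse value in which demand enters only the right-hand side, affinely. The set $\mathcal Y$ may contain all feasible allocations, or only those that a continuous piecewise affine optimizer produces from point forecasts. The decision loss is
$$\ell_{\rm DF}(Y,d)=L(Y,d)-\min_{Y'\in\mathcal Y}L(Y',d).$$

## 3.2 Training rules

For an unrestricted predictor, risk minimization separates across contexts [1, Lemma 5.2]. We therefore fix a context and work with the conditional demand density. Let $\mathcal P$ be the set of strictly positive continuous densities on $\mathcal D$, with the supremum norm. Write $h_f(x)=\mathbb E_f[h(x,D)]$. An allocation is *optimal for $f$* if it minimizes $L_f$ over $\mathcal Y$.

**Definition 3.1.** A *training rule* consists of a prediction set $U$, a loss $\ell:U\times\mathcal D\to\mathbb R$ and a link $\psi:U\to\mathcal Y$. It is *consistent at $f$* if $\ell_f$ attains its minimum and $\psi(u)$ is optimal for $f$ at every minimizer $u$.

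**Assumption 3.2 (Tame loss).** The set $U$ lies in a finite-dimensional Euclidean space, and $\ell$ is continuous. Both are definable in one o-minimal expansion of the real field.

Definable functions include all finite formulas made from arithmetic, $\max$, $\exp$, $\log$ and optimal values of linear programs [20, 21]. Nothing is assumed about $\psi$. It may, for example, solve a stochastic program under a fitted distribution.

# Chapter 4. The Structure of Consistent Losses

## 4.1 Chambers and trade-off components

We first divide $\mathcal Y$ into regions on which the second stage has a fixed combinatorial structure.

**Lemma 4.1 (Chambers).** The set $\mathcal Y$ has a finite partition into relatively open polytopes $\Gamma$ with the following properties. On $\Gamma\times\mathcal D$,
$$L=\max_iL_i,\qquad L_i(Y,d)=\pi_i\cdot Y+\gamma_i\cdot d+e_i,$$
with distinct $\gamma_i$. Call the piece $L_i$ *active* where it attains the maximum. Then:

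(a) for each $Y\in\Gamma$, each piece is the only active one at some $d\in\operatorname{int}\mathcal D$;

(b) whether a pair $\{i,i'\}$ is exactly the active set at some $d\in\operatorname{int}\mathcal D$ does not depend on $Y\in\Gamma$.

Fix any such partition, and call its sets *chambers*. A pair that occurs in (b) is a *wall*. Its *normal* is $\pi_i-\pi_{i'}$, viewed as a linear form on the directions of $\Gamma$. The normal records how the marginal values of capacity jump when demand crosses the wall.

Let $E$ be the span of the normals. Write $E=E_1\oplus\dots\oplus E_J$ with as many nonzero summands as possible, subject to each normal lying in one summand. These summands are spanned by the connected components of the matroid of nonzero normals, so they are unique [22]. We call them *trade-off components*, and set $n_j=\dim E_j$ and $n=\dim E$. Bases of the $E_j$ give affine coordinates $y=(y_1,\dots,y_J)$, which map $\Gamma$ onto an open convex set $y(\Gamma)\subseteq\mathbb R^n$.

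A chamber is *balanced* if every $\pi_i$, restricted to its directions, lies in $E$. Then $L$ depends on $Y\in\Gamma$ only through $y$, and we write $L(y,d)$.

**Lemma 4.2 (Separation).** A chamber that contains an optimal allocation for some $f\in\mathcal P$ is balanced. If $\Gamma$ is balanced and $V\subseteq y(\Gamma)$ is an open box containing $y^0$, then on $V\times\mathcal D$
$$L(y,d)=L(y^0,d)+\sum_jL^j(y_j,d),\qquad L^j(y_j,d):=L(y_j,y^0_{-j},d)-L(y^0,d).\tag{4.1}$$

## 4.2 The normal form

**Theorem 4.1 (Normal form).** Let Assumptions 3.1 and 3.2 hold, and let the rule be consistent at every density in an open set $O\subseteq\mathcal P$. Then every density in an open dense subset of $O$ has a neighborhood $O'$ with the following property. There are a balanced chamber $\Gamma$, open boxes $V\subseteq y(\Gamma)$ and $Z$ (possibly of dimension zero), a point $y^0\in V$, and a definable $C^2$ embedding $\chi:V\times Z\to U$ such that:

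(i) For all $(y,z)\in V\times Z$ and all $d\in\mathcal D$,
$$\ell(\chi(y,z),d)=A(z,d)+\sum_{j:\,n_j\ge2}c_j(z)\,L^j(y_j,d)+\sum_{j:\,n_j=1}\int_{y_j^0}^{y_j}c_j(x,z)\,\partial_xL^j(x,d)\,\mathrm dx,\tag{4.2}$$
where $A$ is continuous and the $c_j$ are positive $C^1$ functions.

(ii) For every $f\in O'$, the image of $\chi$ contains a global minimizer of $\ell_f$. If $\chi(y,z)$ is one, the allocations in $\Gamma$ with coordinates $y$ are optimal for $f$.

(iii) If $\psi$ is also definable, we can arrange that $L(\psi(\chi(y,z)),d)=L(y,d)$ for all $y,z,d$.

Suppose there is one component, of dimension at least two, and $\psi$ is definable. For $u=\chi(y,z)$, after redefining $A$, the theorem reads
$$\ell(u,d)=c(z)\,\ell_{\rm DF}(\psi(u),d)+A(z,d)\qquad\text{for every }d\in\mathcal D.\tag{4.3}$$
On these predictions, the empirical risk of any sample is a weighted decision-focused risk plus a side task. In particular, the $y$-gradient of the loss returns the dual prices of the scheduling problem along $\Gamma$, up to the factor $c(z)$.

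*Remark 4.1 (Converse).* For any loss of the form (4.2), a minimizer over $V\times Z$ has a $y$ that minimizes $L_f$ on $\Gamma$ (Step 7 of the proof). The weight can really vary. For example, $z(1+\ell_{\rm DF}(Y,d))-\log z$ on $\mathcal Y\times(0,1]$, with $\psi(Y,z)=Y$, is consistent on all of $\mathcal P$.

## 4.3 Consequences and limits

**Corollary 4.1 (Differentiable losses fail).** Let Assumptions 3.1 and 3.2 hold. Let $O\subseteq\mathcal P$ be open, with no allocation optimal throughout a nonempty open subset of $O$. Suppose that every $\ell(u,\cdot)$ is differentiable on $\operatorname{int}\mathcal D$, or that every $\ell(\cdot,d)$ extends differentiably to a neighborhood of $U$. Then, for any link, the rule is inconsistent on a dense subset of $O$.

The failure that [1] finds for squared loss is therefore shared by Huber losses and by smooth tame likelihoods with any finite number of parameters. No correction applied to their predictions repairs it.

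*Remark 4.2 (Scope).* Finite dimension is needed. A Gaussian-kernel score on entire distributions is smooth in $d$, and it is consistent when linked through the stochastic program. The restriction to a manifold is also needed, since the loss can be raised at predictions that are never minimizers. Finally, (4.2) imposes nothing when $n=0$. This is the case when the allocation is locally pinned, for instance by integrality or by exogenous limits.

# Chapter 5. The Multi-Period OR Model: Uniqueness of the Decision Loss

## 5.1 Specialization of the general model

We keep $S\ge2$ specialties and any horizon. As in [1, Chapter 5], each specialty has one class, surgeon limits are dropped, $m=1$ and $B^t=M$.

**Assumption 5.1.** In this one-class model, $\beta_1>\dots>\beta_S>0$, $r_s\ge0$ and $\bar d>TM$.

Let $Q_s^t=\sum_{\tau\le t}Y_s^\tau$. Set $\omega_s^t=\beta_s$ for $t<T$ and $\omega_s^T=r_s+\beta_s$. Serving demand as early as possible is optimal, so up to a function of $d$,
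$$L=\sum_t\Lambda_t,\qquad\Lambda_t(Y,d)=-\sum_s\omega_s^t\min(Q_s^t,d_s).\tag{5.1}$$
Unallocated time never helps, so we work in $\mathcal Y_{\rm full}=\{Y\ge0:\sum_sY_s^t=M\text{ for all }t\}$.

For $q\ge0$ with $\sum_sq_s=TM$, let $Y(q)$ give the first $q_1$ units of time to specialty 1, the next $q_2$ to specialty 2, and so on. These allocations form a set $\mathcal Y_{\rm seq}$, which is a union of faces of $\mathcal Y_{\rm full}$ and is homeomorphic to a simplex.

**Lemma 5.1 (Forecast-induced allocations).** Under Assumption 5.1, every point forecast $d$ has an optimal allocation in $\mathcal Y_{\rm seq}$. For $d=q$ as above, the only optimal allocation is $Y(q)$.

Thus, with ties broken toward $\mathcal Y_{\rm seq}$, consistency for $\mathcal Y=\mathcal Y_{\rm seq}$ means matching the best point forecast. Consistency for $\mathcal Y=\mathcal Y_{\rm full}$ means solving the stochastic program.

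## 5.2 The calendar graph

The *calendar graph* of $Y$ has vertices $1,\dots,T+1$. For each $(s,t)$ with $Y_s^t>0$, it has an edge from $t$ to the next period in which $s$ receives time, or to $T+1$ if there is none. Two parallel edges count as a cycle. A *cyclic part* is a 2-connected component that contains a cycle. Its *cycle rank* is its number of edges, minus its number of vertices, plus one.

**Proposition 5.1 (Trade-offs of a calendar).**

(a) Under Assumption 5.1, the relative interiors of the faces of $\mathcal Y_{\rm full}$ are chambers. Their trade-off components correspond to the cyclic parts of the calendar graph, and $n_j$ is the cycle rank.

(b) In the general model (3.1), let all $a_k^t>0$ and $\bar d>m\sum_tB^t$. Let $\Gamma$ be a balanced chamber that is open in a face of $\{Y\ge0:\sum_sY_s^t=B^t\}$. Suppose some $Y\in\Gamma$ has $mY_s^t<\sum_{k\in\mathcal K_s}a_k^t$ for all $s,t$. If the calendar graph has exactly one cyclic part, then $\Gamma$ has one component, whose dimension is that part's cycle rank.

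Two cases will be used below. If every specialty operates in every period, there are $T$ components, each of dimension $S-1$.

Next, call $q$ *generic* if it is positive and none of its first $S-1$ partial sums is a multiple of $M$. The graph of $Y(q)$ is then the path $1,\dots,T+1$ with $S-1$ further edges ending at $T+1$. It has one cyclic part, of cycle rank $S-1$. For $S\ge3$ and a definable link, the normal form on these chambers is (4.3).

## 5.3 Uniqueness

We now consider losses that score a prediction through its allocation, so that $U=\mathcal Y$ and $\psi$ is the identity.

**Theorem 5.1 (Uniqueness).** Let Assumption 5.1 hold with $S\ge3$, and let $\ell$ be continuous and definable on $\mathcal Y\times\mathcal D$.

(a) For $\mathcal Y=\mathcal Y_{\rm seq}$, the loss is consistent on all of $\mathcal P$ if and only if
$$\ell(Y,d)=c\,\ell_{\rm DF}(Y,d)+A(d)\tag{5.2}$$
for some constant $c>0$ and some function $A$.

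(b) For $\mathcal Y=\mathcal Y_{\rm full}$, the same holds if the ratios $r_s/\beta_s$ are not all equal. If they are all equal, the consistent losses are exactly $\sum_tc_t\Lambda_t+A(d)$ with constants $c_t>0$.

Whenever (5.2) applies, all these consistent losses rank predictors identically on every data set. They also have the same empirical minimizers in every hypothesis class. Part (b) gives the reward–urgency misalignment of [1] a new role: it removes the freedom to weight periods differently.

*Remark 5.1 (Two classes).* Let $S=2$, $T=1$ and $\nu_s=r_s+\beta_s$. For any $C^1$ function $g$ with $g'>0$, the loss
$$-\nu_1\min\{g(q_1),g(d_1)\}+\nu_2\max\{g(q_1),g(M-d_2)\}$$
has expected derivative $g'(q_1)L_f'(q_1)$, and is therefore consistent. So the condition $S\ge3$ cannot be dropped.

## 5.4 Convex surrogates

For $T=1$, the decision loss is convex in $q$. For longer horizons, a separate and elementary argument shows that no convex loss can replace it.

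**Proposition 5.2 (A regret floor).** Let Assumption 5.1 hold with $T\ge2$. Let $U$ be compact and convex, let $\ell$ be continuous and convex in $u$, and let $\psi:U\to\mathcal Y_{\rm seq}$ be continuous. Then there are $f\in\mathcal P$ and a minimizer $u$ of $\ell_f$ with
$$L_f(\psi(u))-\min_{\mathcal Y_{\rm seq}}L_f\ \ge\ M\beta_2/7.$$

This covers the plug-in map of [1, Proposition 5.1].

# Chapter 6. Conclusion

The thesis [1] asks whether a predictor should be trained on the allocation it induces. If exact consistency on an open set of densities is required, then among continuous tame finite-dimensional losses there is generically and locally no alternative, apart from the weights and side task in (4.2). Under the conditions of Theorem 5.1(a), even that freedom disappears.

Our results do not cover rules that accept a small regret, such as fine histograms, or rules that are consistent only within a parametric family. A quantitative version for such rules remains open.

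# Appendix A. Proofs of Results in Chapter 4

**Proof of Lemma 4.1.** Take any subset of the affine functions in Assumption 3.1. The allocations for which it is exactly the maximizing set at some interior $d$ form a projection of a semilinear set, hence a semilinear set. Partition $\mathcal Y$ into relatively open polytopes compatible with these finitely many sets.

On one such $\Gamma$, identify functions that agree on $\Gamma\times\mathbb R^p$. Suppose two functions with the same $\gamma$ maximize together at an interior $d$ for one $Y\in\Gamma$. They then do so for every $Y\in\Gamma$, so they have been identified.

Keep the functions that are the only maximizer at some interior $d$. This property does not depend on $Y$. For fixed $Y$ and $d$ outside finitely many hyperplanes, all maximizers share one $\gamma$, so a kept function attains the maximum. By continuity, $L$ is the maximum of the kept functions. Two of them cannot share $\gamma$, since at a fixed $Y$ one would dominate the other for all $d$. Properties (a) and (b) hold by construction. ∎

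Write $\pi(Y,d)=\pi_i$ when $i$ is the only active piece. Since the $\gamma_i$ are distinct, this is defined for almost every $d$. Moving from $Y$ to $Y'$ changes it only on slabs of total volume $O(|Y-Y'|)$. Hence, along $\Gamma$,
$$L_f\text{ is convex, with Lipschitz gradient }\ \nabla L_f(Y)=\mathbb E_f[\pi(Y,D)].\tag{A.1}$$

**Proof of Lemma 4.2.** Fix $Y$. The regions of $\mathcal D$ where the pieces are active are full-dimensional polytopes with disjoint interiors. Three of them cannot share a set of dimension $p-1$, because two would then overlap on one side of it. So a generic segment in $\mathcal D$ crosses only walls, and every difference $\pi_i-\pi_{i'}$ lies in $E$. If $Y$ is optimal, (A.1) gives a vanishing convex combination of the $\pi_i$. Hence every $\pi_i$ lies in $E$.

Now let $y,y'\in V$ agree in component $j$. Consider the pairs $(t,d)\in[0,1]\times\operatorname{int}\mathcal D$ with at least three active pieces at $(y+t(y'-y),d)$. They form a semilinear set of dimension at most $p-1$. So for almost every $d$, the active piece changes along the segment only at walls.

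A wall with normal in $E_j$ has $L_i-L_{i'}$ constant along the segment, and this constant is nonzero for almost every $d$. Crossing any other wall leaves component $j$ of $\pi$ unchanged. Thus $\nabla_{y_j}L(y,d)=\nabla_{y_j}L(y',d)$ for almost every $d$. Integrating in one component at a time gives (4.1) for almost every $d$, and continuity gives it for all $d$. ∎

**Proof of Theorem 4.1.** We use the following facts about o-minimal structures [20].

- Definable sets have finite decompositions into $C^2$ cells, on which a given definable function is $C^2$.
- Definable families of nonempty sets have definable selections, and definable equivalence relations have definable sets of representatives.
- A definable subset of $\mathbb R^k$ with empty interior has dimension less than $k$ and is null. Dimension is additive over fibers, and $\dim(\bar X\setminus X)<\dim X$.

A continuous definable function on $[0,1]$ is absolutely continuous. With Fubini's theorem, this gives the following rule.

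**(S)** Let $h$ be continuous and definable on $[0,1]\times\mathcal D$, and let $g$ be definable. If for every $t$ we have $\partial_th(t,d)=g(t,d)$ for almost every $d$, then $h(1,d)-h(0,d)=\int_0^1g(t,d)\,\mathrm dt$ for almost every $d$.

It suffices to find a suitable $O'$ inside an arbitrary nonempty open set $O_0\subseteq O$.

*Step 1: a smallest set of predictions.* For compact $K\subseteq U$, let $\mathcal S(K)$ be the set of $f\in O_0$ for which $\ell_f$ has a global minimizer in $K$. This set is closed in $O_0$. Say that $K$ *serves* any nonempty open subset of $\mathcal S(K)$.

The set $U$ is a countable union of compact definable sets, and $O_0$ is a Baire space. So some compact definable $K$ serves an open set. Choose one of least dimension $k$. It has two properties.

**(Avoidance)** If $X\subseteq K$ is definable and $\dim X<k$, then $\mathcal S(\bar X)$ is closed and nowhere dense.

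**(Localization)** Let a compact $K_0\subseteq K$ serve a neighborhood of $f$. Suppose the minimizers of $\ell_f$ in $K_0$ lie in the interior, relative to $K_0$, of a finite union of compact subsets. Then one of these subsets serves an open part of that neighborhood.

Avoidance follows from the minimality of $k$. For Localization, minimizers over $K_0$ vary upper semicontinuously. So finitely many closed sets $\mathcal S(\cdot)$ cover a neighborhood of $f$, and one of them has interior there.

Choose a definable $K'\subseteq K$ with exactly one point from each class of the relation $\ell(u,\cdot)=\ell(u',\cdot)$. Its closure serves the same sets as $K$, so we may assume $K=\overline{K'}$. Decompose $K'$ into $C^2$ cells, and identify each $k$-dimensional cell with an open set $W\subseteq\mathbb R^k$.

Let $\Omega\subseteq W\times\operatorname{int}\mathcal D$ be a definable open dense set on which $\ell$ is $C^2$. After discarding a closed set of dimension less than $k$ from $W$, every section $\Omega_u$ has full measure in $\mathcal D$.

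We claim that the vectors $\nabla_u\ell(u,d)$, $d\in\Omega_u$, span $\mathbb R^k$ for all $u$ outside a set of dimension less than $k$. Otherwise they fail to span on an open set. Choose a point of that set where their rank $r<k$ is largest, and $d_1,\dots,d_r$ that attain it. Complete the functions $\ell(\cdot,d_i)$ to definable local coordinates. By maximality of $r$, the derivative of $\ell$ in the last coordinate vanishes on $\Omega$ nearby. By (S) and continuity, distinct points of $K'$ then have the same loss function, a contradiction. Discard this exceptional set as well.

For each balanced chamber $\Gamma$, let $W_\Gamma$ be the set of $u\in W$ for which there exist $y\in y(\Gamma)$ and a $k\times n$ matrix $B$ with
$$B^{\top}\nabla_u\ell(u,d)=\pi(y,d)\quad\text{whenever }d\in\Omega_u\text{ and only one piece is active at }(y,d).\tag{A.2}$$
This set is definable. Select $y=\varphi_\Gamma(u)$ definably on it. Discard the points of $W_\Gamma$ that are not interior to it, or near which $\varphi_\Gamma$ is not $C^2$.

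Let $X$ be the union of all discarded sets, all lower-dimensional cells and the frontiers of all cells. Then $\dim X<k$. Near each point of $K\setminus\bar X$, the set $K$ coincides with one $k$-dimensional cell.

*Step 2: a density with quadratic growth.* Let $u\in K\setminus\bar X$. By the spanning property, there are continuous functions $\eta_1,\dots,\eta_k$, compactly supported in $\Omega_u$, such that
$$\Theta(u')=\Big(\int_{\mathcal D}\ell(u',\cdot)\,\eta_i\Big)_{i\le k}$$
has an invertible Jacobian at $u$. So $\Theta$ is bi-Lipschitz on a compact box $H$ around $u$ that misses $\bar X$. By Avoidance and Localization, one such box $H$ serves an open set $O_1$.

Shrink $O_1$ twice. By Avoidance, assume that no $f\in O_1$ has a minimizer on $\partial H$. Next, the densities with an optimal allocation in a given $\bar\Gamma$ form a closed set. So assume, for each chamber, that this set either contains $O_1$ or misses it.

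Fix $f\in O_1$ and define the concave function $G(\xi)=\min_{u\in H}\{\ell_f(u)+\xi\cdot\Theta(u)\}$. By Alexandrov's theorem, $G$ has a second-order expansion at almost every $\xi$. Choose such a $\xi$ near zero, with minimizer $u_0$. Then $\nabla G(\xi)=\Theta(u_0)$. For some constant $C$, all small $h$ and all $u\in H$,
$$\ell_f(u)+(\xi+h)\cdot\Theta(u)\ \ge\ G(\xi+h)\ \ge\ G(\xi)+h\cdot\Theta(u_0)-C|h|^2.$$
Take $h=-\epsilon(\Theta(u)-\Theta(u_0))$ with a fixed small $\epsilon>0$. Let $f_0\in O_1$ be the normalization of $f+\sum_i\xi_i\eta_i$. We obtain $\kappa>0$ with
$$\ell_{f_0}(u)\ge\ell_{f_0}(u_0)+\kappa|u-u_0|^2\qquad(u\in H).\tag{A.3}$$
The point $u_0$ is interior to $H$. It is a global minimizer, because $H$ serves $O_1$.

*Step 3: the loss determines the dual prices.* Let $\Gamma$ be the chamber of $\psi(u_0)$. It is balanced by consistency and Lemma 4.2. By the choice of $O_1$, every $f\in O_1$ has an optimal allocation in $\bar\Gamma$.

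Let $\eta$ be continuous, compactly supported in $\Omega_{u_0}$, and such that $\int\nabla_u\ell(u_0,\cdot)\,\eta=0$. Then $\int(\ell(u,\cdot)-\ell(u_0,\cdot))\,\eta=O(|u-u_0|^2)$ on $H$. By (A.3), for small $\epsilon$ the point $u_0$ still minimizes over $H$ under the normalization of $f_0+\epsilon\eta$. It is then a global minimizer for that density.

So $\psi(u_0)$ is optimal for both densities, and (A.1) gives $\int\pi(\psi(u_0),\cdot)\,\eta=0$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them. This gives the identity in (A.2) almost everywhere, and continuity gives it at all the stated points. Hence $u_0\in W_\Gamma$.

Since $u_0\notin\bar X$, (A.2) holds for all $u$ near $u_0$, with $y=\varphi(u)$ for the $C^2$ map $\varphi=\varphi_\Gamma$. Set $y^0=\varphi(u_0)$.

*Step 4: loss values as coordinates.* Choose $d_1,\dots,d_k\in\Omega_{u_0}$ with independent gradients $\nabla_u\ell(u_0,d_i)$ and with only one active piece at each $(y^0,d_i)$. Use $\tilde u_i=\ell(u,d_i)$ as coordinates near $u_0$.

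In these coordinates, (A.2) at $d_i$ says that row $i$ of $B$ is $\pi(\varphi(u),d_i)$. Near $u_0$ this equals $\pi(y^0,d_i)$, so $B$ is constant. It has rank $n$, because every $\pi_i$ occurs in (A.2) and these vectors span $\mathbb R^n$.

Complete $B$ to an invertible matrix $(B,B')$, and write $\tilde u=\tilde u(u_0)+Bv+B'z$. For all $(v,z)$ in a small box around the origin,
$$\nabla_v\ell(v,z,d)=\pi(\varphi(v,z),d)\tag{A.4}$$
for almost every $d$. In fact (A.4) holds at every interior $d$ where only one piece $i$ is active. Indeed, (S) gives $\ell(v',z,d')-\ell(v,z,d')=\pi_i\cdot(v'-v)$ for nearby $v'$ and almost every nearby $d'$, and continuity extends this to $d'=d$.

*Step 5: the walls force a diagonal Jacobian.* Fix $(v,z)$ and a wall $\{i,i'\}$ with normal $\zeta\ne0$. By Lemma 4.1(b), there is an interior $d$ at which exactly $i$ and $i'$ are active at $(\varphi(v,z),d)$. The function
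$$g(v')=(L_i-L_{i'})(\varphi(v',z),d)$$
vanishes at $v$, where its gradient is $(D_v\varphi)^{\top}\zeta$.

Suppose this gradient is nonzero. Near $v$, the set $\{g=0\}$ is then a hypersurface with two connected sides. By (A.4), $\ell-\pi_i\cdot v'$ is constant on one side and $\ell-\pi_{i'}\cdot v'$ is constant on the other. Since $\ell$ is continuous, $\zeta\cdot v'$ is constant on the hypersurface. So $\zeta$ is parallel to $\nabla g(v)$.

In either case, $\zeta$ is an eigenvector of $(D_v\varphi)^{\top}$. The normals in $E_j$ span $E_j$, and two distinct eigenvalues among them would split $E_j$ further. Therefore
$$D_v\varphi=\operatorname{diag}(\lambda_1I_{n_1},\dots,\lambda_JI_{n_J})$$
with $C^1$ functions $\lambda_j$.

Each scalar coordinate of $\varphi$ thus depends only on $z$ and the matching coordinate of $v$. So $\lambda_j$ depends only on $(v_j,z)$. If $n_j\ge2$, then for fixed $z$ it is a function of each of two different coordinates alone, so it depends only on $z$.

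*Step 6: positivity.* By (A.4), (S) and (A.1),
$$\ell_{f_0}(v,0)-\ell_{f_0}(0,0)=\int_0^1v\cdot\nabla L_{f_0}(\varphi(tv,0))\,\mathrm dt.$$
Minimality at the origin gives $\nabla L_{f_0}(y^0)=0$. For $v$ supported in component $j$, we have $\varphi(tv,0)=y^0+t\lambda_j(0,0)v+O(|v|^2)$.

Suppose $\lambda_j(0,0)\le0$. Convexity then gives $v\cdot\nabla L_{f_0}(y^0+t\lambda_j(0,0)v)\le0$. Since $\nabla L_{f_0}$ is Lipschitz, the integral is at most $O(|v|^3)$. This contradicts (A.3). So every $\lambda_j$ is positive near the origin.

*Step 7: parts (i) and (ii).* The map $(v,z)\mapsto(\varphi(v,z),z)$ is a local $C^2$ diffeomorphism. Its inverse on a small box $V\times Z$ defines $\chi$, with image open in $H$. Put $c_j=1/\lambda_j$. It is a function of $(y_j,z)$, and of $z$ alone if $n_j\ge2$.

By (A.4) and (4.1), $\nabla_{y_j}\ell=c_j\nabla L^j$ for almost every $d$. Applying (S) to one component at a time gives (4.2) for almost every $d$, with $A(z,d)=\ell(\chi(y^0,z),d)$. Integration by parts shows that the integrals in (4.2) are continuous in $d$. So (4.2) holds for all $d$.

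By (A.3), $u_0$ is the only minimizer of $\ell_{f_0}$ in $H$. Hence, for $f$ in a neighborhood $O'\subseteq O_1$ of $f_0$, all minimizers in $H$ lie in the image of $\chi$. They are global minimizers. At any of them, $c_j\nabla_{y_j}L_f(y)=0$ for every $j$. By convexity, $y$ minimizes $L_f$ on $\Gamma$, and hence on $\bar\Gamma$, which contains an optimal allocation. This proves (ii).

*Step 8: part (iii).* If $\psi$ is definable, so is
$$N=\{(y,z)\in V\times Z:\ L(\psi(\chi(y,z)),\cdot)=L(y,\cdot)\}.$$
Mazur's theorem states that a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set [23]. Apply it to $f\mapsto\min_Y\int L(Y,\cdot)f$ on $C(\mathcal D)$. This function is positively homogeneous, so its points of differentiability are dense in $\mathcal P$. At such a point the supergradient is unique, so all optimal allocations have the same cost function $L(Y,\cdot)$.

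By Avoidance, choose such an $f\in O'$ with no minimizer in $\chi(N\setminus\operatorname{int}N)$. By consistency and (ii), all its minimizers in $H$ lie in $\chi(N)$, hence in $\chi(\operatorname{int}N)$. By Localization, the image of some compact box in $\operatorname{int}N$ serves an open subset of $O'$. Replace $O'$ by that subset, and $V\times Z$ by a slightly larger open box inside $N$. Moving $y^0$ into the new box changes only $A$. ∎

**Proof of Corollary 4.1.** Otherwise the rule is consistent on a nonempty open subset of $O$, and Theorem 4.1 applies. If $n=0$, any allocation in $\Gamma$ is optimal throughout $O'$, contrary to the hypothesis. So some wall $\{i,i'\}$ has a nonzero normal $\zeta\in E_j$.

Fix $(y,z)$, an interior $d$ at which exactly $i,i'$ are active, and a direction $e$ in component $j$ with $\zeta\cdot e=1$. By (4.2), the two one-sided derivatives of $x\mapsto\ell(\chi(y+xe,z),d)$ at zero differ by $c_j>0$. This contradicts differentiability in $u$.

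For small fixed $\epsilon>0$ and $d'$ near $d$, the difference $\ell(\chi(y+\epsilon e,z),d')-\ell(\chi(y,z),d')$ equals a constant plus
$$\int_0^\epsilon c_j\,\mathbf 1\{x+(\gamma_i-\gamma_{i'})\cdot(d'-d)>0\}\,\mathrm dx,$$
with $c_j$ evaluated along the segment. This has a kink at $d'=d$, which contradicts differentiability in demand. ∎

# Appendix B. Proofs of Results in Chapter 5

**Proof of Lemma 5.1.** Given $Y$, set $\sigma_s=\min(Q_s^T,d_s)$. Obtain $q$ from $\sigma$ by adding the remaining time to specialty $S$. For $t<T$, the value $-\Lambda_t(Y,d)$ is at most
$$\max\Big\{\sum_s\beta_sx_s:\ 0\le x\le\sigma,\ \sum_sx_s\le tM\Big\}.$$
Filling in order of $\beta_s$ solves this problem, so $Y(q)$ achieves at least this value. It also does at least as well as $Y$ in the term $t=T$. If $d=q$, then $Y(q)$ minimizes every $\Lambda_t$, and since the $\beta_s$ are distinct, this determines every $Q^t$. ∎

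**Proof of Proposition 5.1.** (a) On the relative interior of a face, the distinct values among $0,Q_s^1,\dots,Q_s^T$ cut $[0,\bar d]$ into a fixed number of intervals. By (5.1), a piece selects one interval for each $s$, and a wall moves one specialty to an adjacent interval. So the properties in Lemma 4.1 hold. The normals are nonzero multiples of the *edge forms* $\delta Y\mapsto\delta Q_s^t$, one for each edge $(s,t)$.

Regard $\delta Q_s^t$ as a flow on its edge. Then $\sum_s\delta Y_s^t$ is the net outflow at vertex $t$. So the directions of the face correspond exactly to circulations, and the edge forms represent the bond matroid of the graph. Bridges give zero forms. The other components of this matroid are the cyclic parts, each with rank equal to its cycle rank [22, Chapters 2 and 4].

(b) Fix an edge $(s,t)$ and a class $c$. For $k\in\mathcal K_s$, put
$$X_k^\tau=mY_s^\tau\,a_k^\tau\Big/\sum_{k'\in\mathcal K_s}a_{k'}^\tau\quad(\tau\le t),\qquad X_k^\tau=0\quad(\tau>t).$$
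Let $d_{k,c}=\sum_\tau X_k^\tau$, and let all other demands be zero. Total demand is $\sigma=mQ_s^t(Y)$.

For $Y'\in\Gamma$, let $x^\tau(Y')$ be the increment of $\min(mQ_s^\tau(Y'),\sigma)$ in period $\tau$. For $Y'$ near $Y$, the schedule
$$X_k^\tau+\big(x^\tau(Y')-x^\tau(Y)\big)\,d_{k,c}/\sigma$$
is feasible. Indeed, the surgeon limits are slack, $X_k^\tau>0$ whenever $x^\tau(Y)>0$, and no surgeon's total exceeds $d_{k,c}$. This schedule maximizes cumulative service in every period, so it is optimal.

Near $Y$, the cost $L(\cdot,d)$ is therefore an affine function plus a positive multiple of $(Q_s^t(Y')-Q_s^t(Y))^+$. Its gradient takes at most two values, which differ by a multiple of the edge form. By (4.1), its set of gradient values is a product over components. So the edge form lies in a single $E_j$.

The edge forms span all linear forms on the directions of $\Gamma$. With one cyclic part, the argument in (a) shows that they cannot be divided among two nonzero direct summands. Hence $J=1$, with the stated dimension. ∎

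**Proof of Theorem 5.1.** Losses of the form (5.2) are clearly consistent.

Suppose all ratios $r_s/\beta_s$ are equal. Then each $\Lambda_t$ is a positive multiple of $-\sum_s\beta_s\min(Q_s^t,d_s)$, whose expectation is separable and strictly convex. Its minimizer subject to $Q^t\ge0$ and $\sum_sQ_s^t=tM$ is coordinatewise nondecreasing in $t$. So one allocation minimizes all $T$ terms, and every positive combination is consistent on $\mathcal Y_{\rm full}$.

For necessity, let $\Lambda=L$ in case (a) and $\Lambda=(\Lambda_1,\dots,\Lambda_T)$ in case (b). Let $G$ be the set of interior points of $\mathcal Y$ near which $\ell=c\cdot\Lambda+A(d)$ for some positive $c$ and some $A$. This set is open and definable.

*Step 1: $G$ is dense.* In case (a), take a generic $q$ and a neighborhood $N$ of $Y(q)$ in its chamber. By Lemma 5.1, densities concentrated near $d=q$ have all their optimal allocations in $N$.

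In case (b), $L_f$ is strictly convex on $\mathcal Y_{\rm full}$. Writing $\bar F_s$ for the survival function of $D_s$, the marginal value of $Y_s^t$ is
$$\sum_{\tau\ge t}\omega_s^\tau\bar F_s(Q_s^\tau).\tag{B.1}$$
Take an interior $Y$ and a neighborhood $N$ of it in the interior. Choose small, rapidly decreasing $\mu_t>0$, and independent demands with $\bar F_s(Q_s^t)=\mu_t/\omega_s^t$. Then (B.1) does not depend on $s$, so $Y$ is the unique optimum.

In both cases, the densities whose optimal allocations all lie in $N$ form a nonempty open set. Apply Theorem 4.1 to it. The kinks of $L(Y,\cdot)$ determine $Y$, so by part (iii), $\chi(y,z)$ is the allocation with coordinates $y$. By Proposition 5.1, all components have dimension $S-1\ge2$, and (4.2) reads $\ell=c\cdot\Lambda+A(d)$. By part (ii), $V$ meets $N$. So $G$ is dense.

*Step 2: gluing.* Suppose $b\cdot\Lambda(Y,\cdot)$ is the same function for all $Y$ in a definable set of interior points of codimension at most one. We claim that $b=0$.

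In case (a), the set has dimension at least $S-2\ge1$, and $L(Y,\cdot)$ determines $Y$. In case (b), $b_t\ne0$ creates a kink at $d_s=Q_s^t$ for every $s$. The vector $Q^t$ then takes finitely many values on the set, which forces codimension at least $S-1\ge2$. This proves the claim.

Hence $(c,A)$ is unique and locally constant on $G$. Triangulate $\mathcal Y$ definably, compatibly with $G$ [20]. Every open simplex of top dimension lies in $G$, and any two are joined by a chain of such simplices sharing facets. On a shared facet, continuity gives $(c-c')\cdot\Lambda=A'-A$. By the claim, $(c,A)=(c',A')$. So $\ell=c\cdot\Lambda+A$ on all of $\mathcal Y\times\mathcal D$.

This proves (a). It also proves (b) when $T=1$ or the ratios are equal.

*Step 3: unequal ratios.* Let $T\ge2$ and $\rho_s=r_s/\beta_s$. Let $I$ be the set of specialties with the smallest ratio, and choose $\theta$ strictly between the two smallest distinct ratios. Take $Y$ in which members of $I$ receive positive time in period 1 only, and all others receive positive time in every period.

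Let $\mu$ be a small positive multiple of a vector near $(1,\dots,1,1+\theta)$, with $\mu_1>\dots>\mu_{T-1}$. Such vectors fill an open set. Choose independent demands with
$$\bar F_{s'}(Q_{s'}^t)=\mu_t/\omega_{s'}^t\quad(s'\notin I),\qquad\bar F_s(Q_s^1)=\sum_t\mu_t\Big/\sum_t\omega_s^t\quad(s\in I).$$
The first values decrease strictly in $t$, because $\theta<\rho_{s'}$. So such a density exists in $\mathcal P$.

The marginal value (B.1) equals $\sum_{\tau\ge t}\mu_\tau$ for every $s'\notin I$, and also for $s\in I$ at $t=1$. For $s\in I$ and $t\ge2$ it is smaller, since
$$\frac{\rho_s+T-t+1}{\rho_s+T}<\frac{\theta+T-t+1}{\theta+T}.$$
So $Y$ is the unique optimum. By consistency, it minimizes the expectation of $\sum_tc_t\Lambda_t$.

Period-1 time can be moved in either direction between $s\in I$ and $s'\notin I$. Stationarity along this direction gives
$$\sum_t(c_t-\bar c)\,\mu_t=0,\qquad\bar c=\sum_tc_t\omega_s^t\Big/\sum_t\omega_s^t.$$
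This holds on an open set of $\mu$, so every $c_t$ equals $\bar c$. ∎

**Proof of Proposition 5.2.** Let $\nu_{s,t}=r_s+(T-t+1)\beta_s$ and $\delta=M/2$. First consider the law in which $D_2=\delta$, $D_1$ equals $TM$ with probability $\alpha$ and is zero otherwise, and all other demands vanish. Measure value by the expectation of $-\sum_t\Lambda_t$.

An allocation $Y(q)$ with $q_1=M$ has value at most $\alpha M\nu_{1,1}+\delta\nu_{2,2}$. Now take $q_1=\delta$ or $q_1=3\delta$, and give the rest to specialty 2. The resulting values differ from that bound by
$$\delta(\beta_2-\alpha\nu_{1,1})\qquad\text{and}\qquad\delta\alpha\nu_{1,2},$$
respectively. Since $\nu_{1,1}\le2\nu_{1,2}$, one of these is at least $M\beta_2/6$. So every allocation with $q_1=M$ has regret at least $M\beta_2/6$, for every $\alpha$.

At $\alpha=0$, every allocation with $q_1\ge M$ has regret at least $\delta\beta_2$. At $\alpha=1$, every allocation with $q_1\le M$ obeys the same value bound as $q_1=M$, because $\nu_{1,1}>\beta_2$. Its regret is therefore at least $\delta\nu_{1,2}\ge\delta\beta_2$.

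Replace the two point masses by nearby densities in $\mathcal P$, and let $f_\alpha$ be their mixture. All these regret bounds remain at least $M\beta_2/7$.

The set of pairs $(\alpha,u)$ with $u$ minimizing $\ell_{f_\alpha}$ is compact, with nonempty convex fibers over $[0,1]$. It is therefore connected, and $q_1(\psi(u))$ is continuous on it. So $q_1$ either equals $M$ somewhere on this set, always exceeds $M$, or always lies below $M$. In each case, one of the three bounds applies. ∎
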